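# Event-Triggered Mass Summation on Digraphs: Convergence Time and PSPACE-Completeness of Full Summation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the deterministic quantized averaging algorithm of Rikos and Hadjicostis, the nodes of a strongly connected digraph add integer masses and forward them in round-robin order. The masses end either in a single sum (full summation) or in several equal sums (partial summation), and those authors asked how the outcome depends on the digraph. We prove that deciding the outcome from the digraph, the round-robin orders and the initial values is PSPACE-complete, even when all out-degrees are at most two. On balanced digraphs it is decidable in polynomial time. We also prove that all $n$ nodes hold the exact average within $O(W\log n)$ steps, where $W$ is the worst-case time for a lone round-robin token to visit every node. This bound is attained on directed rings. It gives $O(mD\log n)$ steps on balanced digraphs with $m$ edges and diameter $D$. On general digraphs convergence can take exponentially many steps, so the previously stated bound $n^5$ does not hold.

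## I. INTRODUCTION

Agents that exchange digital messages can store and transmit only quantized values. This has motivated averaging protocols that work entirely with integers, first on undirected graphs [2] and then on digraphs [3]. Such protocols usually reach the average only up to a rounding error.

Mass summation [1] avoids this error. A message carries a partial sum and the number of terms in it, and messages that meet are added. With random forwarding, this is a system of coalescing random walks (see, e.g., [4]), and a single message eventually remains. The deterministic version forwards in round-robin order and uses an event trigger to hold back small messages. It also underlies a later protocol with transmission stopping [5].

Two questions about the deterministic version are left unsettled in [1]. The first concerns its outcome. If one mass remains, the nodes obtain the sum and the network size. If several remain, they obtain only the ratio. The dependence of this alternative on the graph is posed in [1] as future work. The second concerns its speed: a bound of $n^5$ steps is stated in [1, Proposition 3] without proof.

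In this paper we address both questions for the algorithm as given in [1], on static digraphs with synchronous, reliable links.

- Deciding between full and partial summation, given the digraph, the priorities and the initial values, is PSPACE-complete (Proposition 3). Unless NP = PSPACE, neither outcome can be characterized by a short, efficiently checkable certificate.
- On balanced digraphs the outcome is settled after polynomially many steps (Proposition 4).
- The average is reached within $O(W\log n)$ steps (Proposition 1). The logarithm is necessary, and the bound $n^5$ is false (Examples 1 and 2).

These results concern this protocol. With much longer messages, the average can be computed in linear time [6].

Round-robin forwarding is also known as the rotor-router model [7]–[9]. For a single token, deciding whether a given node is ever reached lies in NP ∩ coNP [10]. For several synchronous tokens on an undirected graph, the motion becomes periodic after polynomially many steps [11], and our proof of Proposition 4 adapts the potential function used there. Our reduction shows that on digraphs it is PSPACE-complete to decide whether two synchronous tokens ever meet. We are not aware of an earlier result of this kind.

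The reduction computes with arrival times. A node with two out-neighbors sends the earlier of two tokens one way and the later one the other way, so it acts as a comparator. Toggles were related to comparator circuits in [12], with token counts in place of times. Comparator circuits cannot copy a value [13], which is the main obstacle here. We overcome it by storing an exponentially large time lag and spending a small part of it on each conditional swap. Hardness then follows from Barrington's theorem [14], applied to exponentially long products as in [15], [16].

## II. PRELIMINARIES

The network is a strongly connected digraph $\mathcal G_d=(\mathcal V,\mathcal E)$ without self-edges. It has $n\ge2$ nodes, $m$ edges and diameter $D$. It is *balanced* if every node has equal in-degree and out-degree.

Each node orders its outgoing edges, and we call these orders the *priorities*. A node's *pointer* indicates the edge it will use next, and advances cyclically after each transmission. A *move* of a token is one transmission according to this rule.

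Let $W$ be the largest number of moves that a lone token needs to reach a target, over all starting nodes, targets and pointer settings. Proposition 2 shows that $W$ is finite. We use the following form of the abelian property of rotor-routing [7].

**Lemma 1.** *Place $j$ tokens on arbitrary nodes, set the pointers arbitrarily, and move the tokens in any order. If more than $jW$ moves are made, then every node makes a move.*

*Proof:* Suppose that $v$ makes no move. For comparison, route the tokens to $v$ one at a time from the same initial configuration. Let $u_w$ be the number of moves that $w$ makes in this reference run, so that $\sum_w u_w\le jW$.

In the given run, consider the first move that would take some node $w\ne v$ above $u_w$. Until then, no edge has been used more often than in the reference run. Hence $w$ has had at most $u_w$ tokens, counting its initial ones. It has already sent $u_w$, so the move is impossible. ∎

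## III. PROBLEM FORMULATION

Node $v_j$ has an initial value $y_j[0]\in\mathbb Z$, and $q=\frac1n\sum_j y_j[0]$. A *mass* is a pair $(z,y)$ of integers with $z\ge1$. Masses are added componentwise and compared lexicographically, with $z$ first. Node $v_j$ keeps a *state* $(z_j^s,y_j^s)$ and estimates $q$ by $y_j^s/z_j^s$. The following is Algorithm 2 of [1].

**Initialization (step 0).** Each node sets its state to $(1,y_j[0])$ and transmits this mass on its first outgoing edge.

**Iteration (steps $k\ge1$).** Each node does the following.

1. It adds the masses sent to it at step $k-1$ and the mass it holds, if any.
2. If the result is a mass at least as large as its state, it adopts this mass as its state and transmits it on its next outgoing edge. Otherwise it holds the result.

Let $N[k]$ be the number of masses after the additions of step $k$, and let $A[k]$ be the number transmitted at that step. Three facts follow directly from the rule.

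- After step 0, a node transmits only at a step at which it receives. Thus both $N[k]$ and $A[k]$ are nonincreasing.
- The masses transmitted by any one node form a nondecreasing sequence.
- A largest mass is always transmitted, because no state exceeds it. Thus $A[k]\ge1$.

Let $\alpha=\lim_k N[k]$. Summation is *full* if $\alpha=1$ and *partial* otherwise. We want to bound the time until all estimates equal $q$, and to determine the complexity of the following problem.

**FULL SUMMATION.** Given $\mathcal G_d$, the priorities and the initial values, is $\alpha=1$?

## IV. CONVERGENCE TIME OF THE EVENT-TRIGGERED ALGORITHM

We begin with two examples. In both, $y_1[0]=1$ and all other initial values are $0$, so $q=1/n$.

**Example 1.** Take the path $v_1\to\dots\to v_n$. For every $i\ge2$, add an edge $v_i\to v_1$ and give it first priority. These added edges are used at step 0, so the mass $(1,1)$ travels along the whole path. It is the first mass that $v_n$ receives. Until a second one arrives, the estimate of $v_n$ is $0$ or $1$.

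Let $R_i$ count the masses received by $v_i$ up to step $k$. For $2\le i<n$, node $v_i$ transmits at most $1+R_i$ times, and only its even-numbered transmissions go to $v_{i+1}$. Therefore
$$R_{i+1}-1\le (R_i-1)/2 .$$
Since $R_2\le k$, we can have $R_n\ge2$ only if $k>2^{n-2}$. This exceeds $n^5$ for $n\ge26$.

**Example 2.** Take a directed ring with $n=2^\ell$ nodes, so that $W=n-1$. For $1\le i\le \ell$, call steps $(i-1)n+1,\dots,in$ lap $i$.

By induction, $v_1$ begins lap $i$ in state $(2^{i-1},1)$ and receives one mass every $2^{i-1}$ steps. All of these equal $(2^{i-1},0)$, except that the last is $(2^{i-1},1)$. Node $v_1$ holds each odd-numbered arrival and transmits it together with the next one. Every other node receives a nondecreasing sequence and forwards it at once, which continues the induction. The estimate of $v_1$ first equals $1/n$ at step $n\log_2n$.

We now show that the loss relative to a lone token is never more than logarithmic.

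**Proposition 1.** *Consider any strongly connected digraph, priorities and initial values. Within $8W(1+23\ln n)$ steps of any given step, there is a step at which all masses and all states are equal. From then on, every estimate equals $q$.*

*Proof:* If all masses and states equal $\theta$, then $\theta$ has ratio $q$, because the total mass is conserved. All later masses and states are multiples of $\theta$. It remains to prove the time bound.

Consider a phase consisting of steps $k_0,\dots,k_0+8W$, and write $N=N[k_0]$ and $A=A[k_0]$. We show that equality is reached during the phase if
$$N[k_0+8W]>\tfrac{11}{12}N\quad\text{and}\quad A[k_0+8W]>\tfrac{11}{12}A. \tag{1}$$
This suffices. The product $N[k]A[k]$ lies in $[1,n^2]$, so (1) fails in at most $2\ln n/\ln(12/11)\le23\ln n$ consecutive phases.

Assume (1). Start a *track* at each transmission of step $k_0$. When a node transmits later, extend one of the tracks that have just arrived there, and end any track that is not extended. Every transmission of the phase lies on one of these $A$ tracks. The masses along a track are nondecreasing.

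*Step 1: most masses move without change.* The first $2W$ steps contain more than $AW$ transmissions, so every node transmits, by Lemma 1. Hence each of the $N-A$ nodes that held a mass after step $k_0$ receives another mass. Each of them lowers the number of masses, so (1) gives $N-A<N/12$.

It follows that more than $(11/12)^2N$ masses are transmitted at the last step. Fewer than $N/12$ of them are sums of several masses present at step $k_0$. The others were transmitted at every step of the phase, since a held mass is released only by an addition. Call these masses *free*. There are more than $\frac{109}{144}N>\frac34N$ free masses.

*Step 2: the largest mass stays constant.* Fix $k\in[k_0,k_0+4W]$, and let $\theta_k$ be the largest mass at step $k$. Consider the transmissions of masses smaller than $\theta_k$ during steps $k,\dots,k+4W-1$. Within this interval they precede all other transmissions, both at each node and along each track. They therefore form a valid sequence of moves of at most $N$ tokens.

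A node that transmits $\theta_k$ at step $k$ makes none of these moves. By Lemma 1 there are at most $NW$ of them, so at most $N/4$ free masses are smaller than $\theta_k$. Hence more than $N/2$ free masses equal $\theta_k$. Any two such majorities intersect, so $\theta_k$ has a single value $\theta$ throughout $[k_0,k_0+4W]$.

*Step 3: all masses equal $\theta$.* Take any $2W$ consecutive steps in $[k_0,k_0+4W]$. The transmissions of $\theta$ in these steps are consecutive at each node and along each track. They form a valid sequence of moves of at most $N$ tokens, for a suitable pointer setting. There are more than $NW$ of them, so every node transmits $\theta$.

In particular, all states equal $\theta$ before step $k_0+2W$, and no smaller mass is transmitted from that step on. Suppose that a node holds a smaller mass at step $k_0+2W$. It transmits within the next $2W$ steps, so it receives a mass $\theta$ in that time. The resulting sum exceeds $\theta$, contrary to Step 2. Thus all masses and states equal $\theta$ at step $k_0+2W$. ∎

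The following estimates of $W$ use known arguments from [8] and [9], which we include for completeness.

**Proposition 2.** *Let $H$ be the largest expected hitting time of the simple random walk on $\mathcal G_d$. Then $W\le mH$. If $\mathcal G_d$ is balanced, then $W\le mD$. Hence the average is reached in $O(mH\log n)$ steps in general, and in $O(mD\log n)$ steps on balanced digraphs.*

*Proof:* Fix a target, and let $H_u$ be the expected time to hit it from $u$. For $u$ other than the target, give the edge $u\to w$ the weight $H_w-H_u+1\le H$. The weights of the edges leaving $u$ sum to zero. A round-robin path that has not yet left the target therefore has total weight at most $(m-n)H$. By telescoping, its length exceeds its weight by at most $H$.

Now let the digraph be balanced, and start a token at $u$. A node other than $u$ can repeat an outgoing edge only after one of its incoming edges has been repeated. The first repeated edge therefore leaves $u$, so all out-neighbors of $u$ are visited within $m$ moves. Applying this along a shortest path gives $W\le mD$. ∎

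## V. FULL AND PARTIAL MASS SUMMATION

In this section we prove the main result. We pass from quantified Boolean formulas to periodic products of swaps, then to networks that compare arrival times, and finally to mass summation.

### A. Periodic products of swaps

Permutations are applied from left to right. We use two results of Barrington [14].

- **(B1)** For every 5-cycle $\tau\in S_5$, there are 5-cycles $\mu,\nu$ with $\mu\nu\mu^{-1}\nu^{-1}=\tau^{-1}$.
- **(B2)** Given a Boolean circuit of fan-in two and depth $d$, and a 5-cycle $\tau$, one can construct a list of instructions in time polynomial in $2^d$ and the circuit size. Each instruction selects one of two elements of $S_5$ according to one input bit. Their product is $\tau$ if the circuit outputs $1$, and the identity otherwise.

An instance of **PERIODIC SWAPS** consists of an integer $T\ge1$, written in binary, and a list of instructions. Each instruction has a transposition of $\{1,\dots,5\}$, a modulus $p$ written in unary, and a residue $\rho$. For $t=0,\dots,T-1$, we go through the list and apply each transposition for which $t\equiv\rho\pmod p$. The question is whether the overall product sends $1$ to $2$.

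**Lemma 2.** *PERIODIC SWAPS is PSPACE-hard.*

*Proof:* It is PSPACE-hard to evaluate $\exists x_1\forall x_2\cdots\forall x_\ell\,\varphi(x)$, where $\ell$ is even and $\varphi$ is a 3-CNF formula [17]. Its value is that of the complete binary NAND tree of depth $\ell$ whose leaves have the values $\varphi(x)$.

For each tree node $u$ and 5-cycle $\tau$, define a word $\omega(u,\tau)$. At a leaf it is $\tau^{\varphi(u)}$. At a node with children $u_0,u_1$, use a fixed choice of $\mu,\nu$ from (B1) and put
$$\omega(u,\tau)=\omega(u_0,\mu)\,\omega(u_1,\nu)\,\omega(u_0,\mu^{-1})\,\omega(u_1,\nu^{-1})\,\tau .$$
By induction, the product of this word is $\tau$ if $u$ has value $1$, and the identity otherwise.

Take $\tau=(1\,2\,3\,4\,5)$ at the root, and absorb each trailing factor into the preceding leaf factor. This gives $T=4^\ell$ even permutations $g(0),\dots,g(T-1)$. Their product sends $1$ to $2$ exactly when the formula is true.

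A circuit of depth logarithmic in the formula size computes $g(t)$ from the base-4 digits of $t$. The parities of the digits identify the leaf. The 5-cycles along its path are obtained by composing at most $\ell$ maps on a fixed finite set. The trailing factors belong to those ancestors below which all digits are $3$. All these compositions and products can be evaluated by balanced trees.

Next, let $M\ge T$ be the product of the first $2\ell$ primes. The digits of $t$ can be computed in logarithmic depth from the bits $[t\equiv\rho \bmod p]$ for these primes, as in [18]. Indeed, by the Chinese remainder theorem, $t$ is congruent modulo $M$ to a sum of $2\ell$ numbers in $[0,M)$, each read from a table indexed by one residue. Form this sum by carry-save addition, subtract $jM$ for all $0\le j<2\ell$ in parallel, and select the result in $[0,M)$. These circuits can be constructed in polynomial time.

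Write each even permutation $\gamma$ as a product of 5-cycles. Apply (B2) to each of these 5-cycles, with the predicate $g(t)=\gamma$, and concatenate the lists over all $\gamma$. The resulting list has polynomial length and has product $g(t)$.

Finally, a choice between $\gamma_0$ and $\gamma_1$ amounts to applying $\gamma_0$ always, with modulus $1$, and then applying $\gamma_0^{-1}\gamma_1$ if the bit is $1$. Splitting these permutations into transpositions gives the instance. ∎

### B. Timing networks

A *timing network* is a strongly connected directed multigraph whose vertices we call *junctions* and whose edges we call *links*. Each junction has equal in-degree and out-degree, either $1$ or $2$. At a junction of degree 2, the outgoing links are labeled *first* and *second*. The only link leaving a junction of degree 1 is also called first.

Each link $e$ has an integer shift $c_e$ and integer values $x_e(0),x_e(1),\dots$. In update $i+1$, it delivers $x_e(i)+c_e$ to its head. A junction of degree 1 puts the delivered number on its outgoing link. A junction of degree 2 puts the minimum on its first link and the maximum on its second.

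A *tie* occurs when two equal numbers are delivered to one junction in the same update. The initial values are *admissible* if, at each junction of degree 2, the value on the second outgoing link is one more than the value on the first.

**Lemma 3.** *From an instance of PERIODIC SWAPS one can construct, in polynomial time, a timing network with admissible initial values and an integer $X\ge1$ such that:*

1. *the number of links is prime;*
2. *$|c_e|\le X$ and $|x_e(i)|\le X$ for all $e$ and $i$;*
3. *there is no tie in the first update, and a tie eventually occurs if and only if the answer to the instance is yes.*

*Proof:* We first write a program acting on integer-valued wires. It may permute wires, add an even constant to a wire, or apply $\mathrm{cmp}(a,b)$, which leaves the minimum on $a$ and the maximum on $b$.

*Step 1: a conditional swap.* A *counter* with content $F\ge0$ is a pair of wires $(f,f')$ with values $(4F-2,\,2-4F)$. Two helper wires $(h,h')$ have values $(2,-2)$. Let wires $a,b$ have values $\xi,\eta\in\{0,1\}$. A *gate* consists of the following operations.

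- (i) $\mathrm{cmp}(h,f)$; add $-4$ to $f$; $\mathrm{cmp}(f',h')$; add $4$ to $f'$.
- (ii) $\mathrm{cmp}(a,h)$; $\mathrm{cmp}(b,h')$.
- (iii) $\mathrm{cmp}(a,b)$; $\mathrm{cmp}(h',h)$; exchange $a$ and $h'$.

Line (i) changes the content of the counter to $\max(F-1,0)$. The values of $(a,b,h,h')$ evolve as follows.

| | after (i) | after (ii) | after (iii) |
|---|---|---|---|
| $F\ge1$ | $(\xi,\eta,2,-2)$ | $(\xi,-2,2,\eta)$ | $(\eta,\xi,2,-2)$ |
| $F=0$ | $(\xi,\eta,-2,2)$ | $(-2,\eta,\xi,2)$ | $(\xi,\eta,2,-2)$ |

Thus a gate with a positive counter swaps $a$ and $b$ and decrements the counter. A gate with an empty counter changes nothing.

*Step 2: the program.* Use data wires $d_0,\dots,d_5$, a detector wire $d_*$, and one pair of helpers shared by all gates. Initially $d_1=d_*=1$, and the other data wires are $0$. We may assume that each of $1,\dots,5$ occurs in some instruction, by appending pairs of identical instructions.

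An instruction with modulus $p$ and residue $\rho$ gets its own counters, numbered $0,\dots,p-1$. Counter $\rho$ initially contains the number of $t\in[0,T)$ with $t\equiv\rho\pmod p$. The others are empty. One *pass* of the program does the following.

- For each instruction in order, it applies a gate to the corresponding data wires.
- It applies two further gates to $d_0,d_2$. Their counters initially contain $T$ and $T-1$.
- It applies $\mathrm{cmp}(d_0,d_*)$.
- It cyclically permutes the counters of each instruction, so that the gate uses counter $t\bmod p$ in pass $t$.

Repeat the pass forever. Passes $0,\dots,T-1$ perform the prescribed swaps, after which all counters are empty. The two further gates cancel before pass $T-1$, and make a single swap in that pass.

At all times exactly two wires have odd values, and both values are $1$. These two values are compared with each other at some time if and only if the product sends $1$ to $2$. All values have magnitude at most $4T$.

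*Step 3: the network.* Put two idle operations at the beginning of the pass. Create one layer of junctions for each operation, and arrange the layers cyclically, starting with layer 0. A comparison has a junction of degree 2 for its two wires. All other wires pass through junctions of degree 1. Permutations determine how consecutive layers are joined, and additions become shifts.

This network is connected. The wire $h$ passes through three comparisons of every gate, and the other three are joined to them along $h'$ and $a$. The final comparison is joined to a gate along $d_0$, and every wire leads to some comparison. Since the network is balanced, it is strongly connected.

Choose a junction in layer 1 and attach to it a new directed cycle of links with zero shifts, leaving by its second link. Choose the length of this cycle so that the total number $K$ of links is prime. By Bertrand's postulate, this at most doubles the number of links.

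Multiply all shifts by $K$. Number the links $0,\dots,K-1$ so that each second link immediately follows the corresponding first link. Put $B=4T+2$. Give link number $j$ the initial value $K\iota+j$, where $\iota$ is the initial value of its wire if the link leaves layer 0, and $\iota=B$ otherwise. As an exception, give the two links with $\iota=1$ the value $K$. Layer 0 has no junction of degree 2, so these values are admissible.

*Step 4: verification.* Call the values that start on the links leaving layer 0 the *main wave*. It advances by one layer per update. Values on the added cycle are always at least $KB$, because the cycle is fed by a maximum.

The map $x\mapsto\lfloor x/K\rfloor$ commutes with minima and maxima, and turns the scaled shifts into the original ones. By induction, it maps the main wave to the values of the program. In particular, the main wave stays below $KB$ and passes the added cycle unchanged.

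All shifts are multiples of $2K$, so updates only permute the residues of the values modulo $2K$. These residues are distinct, except for two that equal $K$. Those two correspond to the odd values of the program, and both equal $K$ as integers. A tie therefore occurs exactly when the program compares its two odd values. This cannot happen in the first update, which proves property 3.

Finally, the network has a fixed point. Run one pass with all counters empty, all data wires $0$ and $d_*=1$. Assign to each link $K$ times the value of its wire at that point of the pass, and assign $KB$ to the added cycle. Updates do not increase the maximum-norm distance from a fixed point. Hence property 2 holds with $X=3K(B+1)$. ∎

### C. Realization by mass summation

The shifts and values above will be represented by exponentially long delays. We produce them with a variant of the digraph in Example 1.

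A *delay line* is a path $w_1\to\dots\to w_s$ with an exit edge from $w_s$. Its nodes carry weights $a_1=a_2\ge a_3\ge\dots\ge a_s=1$, where each ratio $a_i/a_{i+1}$ is $1$ or $2$. Whenever the ratio is $2$, node $w_i$ also has a back edge to $w_1$. The line is *ready* if all such nodes point to their back edges.

**Lemma 4.** *A lone token that enters a ready line at $w_1$ visits every node, exits after exactly $\sum_i a_i$ moves, and leaves the line ready. For integers $r\ge4$, $d$ and $s$ with*
$$4\cdot2^r\le d\le5\cdot2^r-2,\qquad 2r+3\le s\le2r+5,$$
*a line with $s$ nodes and $\sum_i a_i=d$ can be constructed in time polynomial in $r$.*

*Proof:* The token exits, since a node visited infinitely often would use its forward edge infinitely often. When it exits, the last move of every node was forward. A node with a back edge alternates back and forward, so it has made twice as many moves as its successor and points back again. Any other node before $w_s$ has made as many moves as its successor. Since $w_s$ moves once, $w_i$ moves $a_i$ times.

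For the construction, start with the $r+2$ weights $2^r,2^r,2^{r-1},\dots,1$. Their sum is $3\cdot2^r-1$. The remainder of $d$ lies strictly between $2^r$ and $2^{r+1}$, so it is a sum of at most $r+1$ powers of two, none above $2^r$. Split terms of this sum into halves until there are $s-r-2$ of them, which is possible because $r+3\le2^r$. Then sort all the weights. ∎

We can now prove the main result. The remaining difficulty is that all $n$ nodes transmit at step 0, whereas the simulation needs exactly $K$ equal masses.

**Proposition 3.** *FULL SUMMATION is PSPACE-complete. This remains true for strongly connected digraphs with out-degrees at most two and initial values of magnitude at most $n^2$.*

*Proof:* A configuration of masses, states and pointers has polynomially many bits. We can simulate the algorithm in polynomial space for as many steps as there are configurations. This determines $\alpha$, so the problem is in PSPACE.

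For hardness, take the timing network given by Lemmas 2 and 3, with $K$ links and bound $X$.

*Step 1: the digraph.* Let $r$ be the least integer with $2^r\ge16X$, and put $\Lambda=9\cdot2^r$. For a junction $J$, let $g_J$ be the initial value of its first outgoing link. For a link $e$ from $J$ to $J'$, put
$$L_e=\Lambda+c_e+g_J-g_{J'} ,$$
so that $|L_e-\Lambda|\le3X$.

Make each junction a node. Replace $e$ by two delay lines in series, with delays $\lfloor(L_e-1)/2\rfloor$ and $\lceil(L_e-1)/2\rceil$. Both lie in the range of Lemma 4. When the lines are ready, a lone token sent by $J$ at step $k$ is received by $J'$ at step $k+L_e$.

Let $b_e=2$ if $e$ is a second link, and $b_e=1$ otherwise. Let $b'_e=1$ if $J'$ has degree 2, and $b'_e=0$ otherwise. Put $Z=4r+8$. By Lemma 4, we may give the two lines a total of
$$s_e=Z-b_e+b'_e \tag{2}$$
nodes. Number them $w_1,\dots,w_{s_e}$ along the link.

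Give priority to forward edges in the lines and to first links at the junctions. The digraph is strongly connected, has polynomial size, and has out-degrees at most two.

Every junction has initial value $Z+1$. Node $w_i$ has initial value $i$ for $i\ge2$. Node $w_1$ has a negative initial value, chosen below.

*Step 2: the first two steps.* At step 0, every line node transmits forward, which makes all lines ready. Every junction transmits on its first link. At step 1 the following happens.

- Each $w_i$ with $i\ge2$ receives a mass smaller than its state and holds it. So does each junction of degree 1.
- On each first link, $w_1$ receives the mass of the junction and forwards it.
- Each junction of degree 2 receives two masses and transmits their sum on its second link. Its pointer returns to the first link.

Thus one moving mass, which we call a token, is launched on each link $e$, with $z=b_e$. By admissibility, it leaves its junction $J$ at step $x_e(0)-g_J$.

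On its first link, the token collects all the masses held there. It also collects the mass held at $J'$ if $J'$ has degree 1. It is never held on the way: from step 2 on it has $z\ge2$, and each line node has either a state with $z=1$ or a state left by this same token.

By (2), the token completes its first link with $z=Z$. Its mass then includes the initial value of $w_1$ on that link, and all its other terms are positive. Choose that initial value so that the total is $y=0$. Its magnitude is at most $Z(Z+1)\le n^2$, since $n=KZ$.

Every token therefore acquires the mass $(Z,0)$. Until two tokens meet, no state exceeds $(Z,0)$, so such a token is always forwarded.

*Step 3: the timetable.* We claim that, until two tokens meet, the successive transmissions of $J$ on link $e$ occur at steps
$$i\Lambda+x_e(i)-g_J,\qquad i=0,1,2,\dots \tag{3}$$
We use induction on time, the case $i=0$ being established above.

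Consecutive times in (3) differ by at least $\Lambda-2X>5\cdot2^r$. Hence each token leaves a delay line before the next token enters it, and Lemma 4 applies to every passage. The token sent at time (3) is received by $J'$ at step
$$(i+1)\Lambda+\bigl(x_e(i)+c_e\bigr)-g_{J'} .$$
The number in parentheses is a value of the timing network after update $i+1$, so its magnitude is at most $X$. All arrivals at $J'$ with index $i$ therefore precede all arrivals with index $i+1$.

A junction of degree 1 forwards its arrival at once. If the two arrivals at a junction of degree 2 occur at different steps, the earlier takes the first link and the later takes the second. This is the update rule of the timing network, and it gives (3) for $i+1$. The two arrivals are simultaneous exactly when the network has a tie.

*Step 4: the outcome.* If there is no tie, the $K$ tokens never meet, and $\alpha=K>1$.

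If there is a tie, two tokens meet. There is no tie in the first update, so the first meeting occurs no earlier than step $2\Lambda-2X$. All tokens have acquired the mass $(Z,0)$ by step $\Lambda+2X$, which is earlier. Every later mass is therefore a multiple of $(Z,0)$, and $\alpha<K$.

By Proposition 1, applied after the last addition, the final $\alpha$ masses are equal. Hence $\alpha$ divides $K$. Since $K$ is prime, $\alpha=1$. ∎

**Remark 1.** From step 1 until their first meeting, the $K$ tokens move as ordinary synchronous rotor-router tokens. The proof therefore also shows that the following problem is PSPACE-complete: given a strongly connected digraph of out-degree at most two, its pointers, and tokens on distinct nodes that all move at every step, decide whether two tokens ever occupy the same node.

### D. Balanced digraphs

The delay lines above are unbalanced. The next result shows that the lack of balance is essential, unless P = PSPACE.

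**Proposition 4.** *There is a polynomial $P$ such that, on every strongly connected balanced digraph and for all priorities and initial values, $N[k]=\alpha$ for $k\ge P(n)$. Hence FULL SUMMATION is decidable in polynomial time on balanced digraphs.*

*Proof:* Call an interval of steps *calm* if all masses are equal and no two reach the same node. In such an interval every mass is transmitted at every step.

The number of masses falls at most $n-1$ times. By Propositions 1 and 2, the masses become equal within polynomially many steps of the start, and of each such fall. It therefore suffices to show that a calm interval of sufficiently large polynomial length never ends.

In a calm interval, Lemma 1 shows that every node transmits in any $W+1$ consecutive steps. Every edge is therefore used in any $G=n(W+1)$ consecutive steps. Let $u_e(k,i)$ count the uses of edge $e$ in steps $k,\dots,k+i-1$. Following the idea of [11], put
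$$\Phi[k]=\sum_{i=1}^{G+1}\ \sum_{e\in\mathcal E}u_e(k,i)^2\ \le\ m(G+1)^3 .$$

At any node, compare the counts $u_e(k,i)$ on the incoming edges with the counts $u_e(k+1,i)$ on the outgoing edges. The two lists have the same length and the same sum. The outgoing counts differ by at most one, so they minimize the sum of squares. Hence $\Phi[k+1]\le\Phi[k]$. Equality forces the incoming counts to differ by at most one, at every node and for every $i\le G+1$.

Since $\Phi$ is a nonnegative integer, a calm interval of sufficiently large polynomial length contains an interval $I$ of $2m^2+2G$ steps on which equality always holds.

Two consecutive uses of an edge within $I$ span at most $G+1$ steps. Every other edge entering the same node must therefore be used between them. So, within $I$, each node uses its incoming edges in a fixed cyclic order. Its outgoing edges are equally many and are also used cyclically. Consequently there is a permutation $\psi$ of $\mathcal E$ such that, within $I$, a mass that arrives on $e$ leaves on $\psi(e)$.

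Consider the motion in which the masses follow $\psi$ forever. The uses of each edge have period at most $m$, so those of any two edges have a common period of at most $m^2$. Two edges entering the same node are used alternately, and never simultaneously, throughout $I$. Since $I$ covers two common periods, this remains true forever.

Every node thus continues to receive masses one at a time, in the same cyclic order of edges, and to send them in round-robin order. This motion is therefore the actual execution, and no further addition occurs. ∎

## VI. CONCLUSIONS

We have shown that event-triggered mass summation reaches the exact average within a logarithmic factor of the worst-case cover time of one round-robin token. Its convergence time is polynomial on balanced digraphs and can be exponential otherwise. Whether the masses end in a single sum is decidable in polynomial time in the balanced case, and is PSPACE-complete in general.

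The reduction chooses the initial values and uses a growing number of tokens. It remains open whether the problem stays PSPACE-complete when all initial values are equal, and what the complexity of the meeting problem in Remark 1 is for a fixed number of tokens.
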